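\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\trees}{\mathcal{T}}
\newcommand{\acts}{\mathcal{A}}
\newcommand{\classes}{\mathcal{Y}}
\newcommand{\probe}{\texttt{Probe}}
\newcommand{\explain}{\texttt{Explain}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Estimating Optimal Partially Interpretable Trees\\ from a Constant Number of Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partially interpretable tree predicts on some inputs and passes the rest to a black box. Searching for the best such tree is expensive, and Schwartz, Berton and van Erven ask how to tell from data whether the search will pay off.

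Learning a tree with $s$ leaves takes $\Omega(s)$ labels. We show that measuring how good the best tree is takes a number of labels that does not depend on $s$, provided the points to be labeled are chosen from unlabeled data. This holds for every distribution on $\reals^d$, every black box and any number of classes. Up to an additive $\epsilon$, the estimate lies between the optima for $s$ and for $s^{1+\eta}$ leaves, where $\eta>0$ is arbitrary. One set of labels gives the whole optimal trade-off between risk and coverage, as well as the inhomogeneity of the black box. At the same cost we can compute the explanation that a single near-optimal tree assigns to any given input.

We also prove that, as soon as an explanation may mention two features, a bounded number of labels suffices only if the slack in size is polynomial. For explanations with $w$ features, the dependence on the dimension is $d^{w}$ up to logarithmic factors. For ordinary decision trees, these results extend to every dimension a phenomenon known for intervals on the line.
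\end{abstract}

\section{Introduction}
\label{sec:intro}

A model need not be interpretable everywhere to be useful. A partially interpretable model answers with a simple rule where it can and calls an accurate black box elsewhere \citep{WangLin2021,Frost2024}. Its quality is described by a curve, which gives the lowest risk for each proportion of deferred inputs.

\citet{Schwartz2026} study the case where the simple model is a decision tree. They find that converting some leaves of an ordinary CART tree into deferrals usually does about as well as exact search, and they bound the difference in terms of the \emph{inhomogeneity} $\alpha$ of the black box. They also give an example where $\alpha$ is large and conversion falls behind. They leave open how to estimate $\alpha$ from data, so as to decide when a more careful search is worthwhile.

The difficulty is that $\alpha$ and the optimal curve are both optima over all trees. The direct way to estimate such an optimum is to find a tree that attains it, which takes $\Omega(s)$ labels for trees with $s$ leaves. With a single feature there is a shortcut: cut the line into short pieces and solve the problem on a few random ones \citep{Balcan2012,BlumHu2018}. With two features this fails. The leaves can be long and thin in either direction, so a grid fixed in advance may cut each of them into many parts. This paper shows how to get around that obstacle.

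\paragraph{Estimation without learning}
Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:upper}, applies to any bounded loss and any distribution on $\reals^d$. It estimates the loss of the best tree from a number of labels that is independent of $s$. The estimate is at most the optimum for $s$ leaves plus $\epsilon$, and at least the optimum for $s^{1+\eta}$ leaves minus $\epsilon$. Theorem~\ref{thm:frontier} deduces the same guarantee for $\alpha$ and for the entire optimal curve. So the gain that search can offer is measured directly, also when a bound in terms of $\alpha$ is vacuous.

\paragraph{Local explanations with a global guarantee}
The same method defines a near-optimal tree without building it. Given an input, it finds the leaf containing that input, and whether the leaf predicts or defers, again from a number of labels that is independent of $s$. These explanations are produced one at a time, but they are all leaves of one tree.

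\paragraph{A structural insight}
Both results rest on the fact that thresholds do not have to be learned. On every distribution, any tree can be imitated by a slightly larger one that only splits at conditional quantiles (Lemma~\ref{lem:quantile}). If each split uses $s^{\Omega(1)}$ quantiles, the imitating tree has constant depth. What remains is to choose a feature at each node, and the value of these choices can be estimated by visiting a few random children.

\paragraph{Lower bounds}
Section~\ref{sec:lower} shows that the slack $s^\eta$ cannot be replaced by $s^{o(1)}$ once a leaf may involve two features. This separates the problem from the one-dimensional case. We also show that the exponent of $d$ in our bound is optimal.

\paragraph{Further related work}
The closest result is by \citet{KearnsRon2000}, who test decision trees in constant dimension with a similar slack in size. They assume the uniform distribution, and they distinguish functions that are exactly trees from functions on which all somewhat larger trees barely beat random guessing. We allow any distribution and any noise, and estimate the optimal error to arbitrary accuracy. Their tester can also run on random examples, whereas we choose which points to label.

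We follow the active testing framework of \citet{Balcan2012}. In it, \citet{BlumHu2018} estimate the error of the best union of intervals, and \citet{Backurs2020} give local predictions for Lipschitz functions on the line. On the uniform Boolean cube, \citet{Blanc2020} estimate the error of greedy trees for monotone targets, and \citet{Blanc2022} reconstruct trees locally, losing a constant factor in error and a quasi-polynomial factor in size. These two results depend much more mildly on $d$ than ours, which Theorem~\ref{thm:lower} rules out for arbitrary distributions and our guarantee. The idea of drawing explanations from an implicit tree is due to \citet{Blanc2021}. Trees that defer are also studied by \citet{Heile2026}.

Our estimator is the sparse sampling method of \citet{KearnsMansourNg2002}. The view of tree learning as a sequential decision problem is common in exact solvers \citep{Chaouki2025}. Lemma~\ref{lem:quantile} is a distribution-free, multiway relative of the approximation of partitions by dyadic ones \citep{Blanchard2007,ChatterjeeGoswami2021}. What is new is the reduction to a decision problem whose horizon and number of actions are both independent of $s$, together with the lower bounds.

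\section{Partially Interpretable Trees}
\label{sec:setting}

\subsection{Setting}

Let $(X,Y)\sim P$, where $X\in\reals^d$ and $Y$ lies in a finite set $\classes$ of at least two classes. We write $P_X$ for the distribution of $X$. A \emph{box} is a product $A=A_1\times\dots\times A_d$ of intervals, which we call its \emph{sides}. A decision tree is a binary tree with tests of the form $x_i\le z$ or $x_i<z$, so its leaves partition $\reals^d$ into boxes. Its \emph{width} is the largest number of distinct features tested on one path. We fix $1\le w\le d$, and let $\trees_s$ be the class of trees with at most $s$ leaves and width at most $w$. Thus an explanation mentions at most $w$ features, and $w=d$ imposes no restriction.

Let $b:\reals^d\to\classes$ be a black box. A partially interpretable tree $T$ labels each leaf with a class or with $\bot$. The classifier $T_{|b}$ follows $T$, except that it uses $b(x)$ when $T(x)=\bot$. As in \citet{Schwartz2026}, we consider the risk, the uncoverage and the Lagrangian objective
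\[
 R(T_{|b})=P\big(T_{|b}(X)\ne Y\big),\qquad U(T)=P\big(T(X)=\bot\big),\qquad \Phi_\lambda(T)=R(T_{|b})+\lambda U(T).
\]
Their oracle curve and their inhomogeneity, for the class $\trees_s$, are
\begin{align*}
 \gamma_s(u)&=\inf\big\{r \;\big|\; (u',r)\in\conv\{(U(T),R(T_{|b})) \mid T\in\trees_s\},\ u'\le u\big\},\qquad u\in[0,1],\\
 \alpha_s&=\sup_{T\in\trees_s}\ \sum_{\text{leaves $A$ of $T$}}\big(P(X\in A,\,b(X)\ne Y)-P_X(A)R(b)\big)_+ .
\end{align*}

Both will be reduced to the following problem. Take a finite set $\acts$ of at least two actions and a loss $\ell(a,x,y)\in[0,1]$. For trees with leaves labeled by actions, let
\[
 L(T)=\E\big[\ell(T(X),X,Y)\big],\qquad L^*_s=\inf_{T\in\trees_s}L(T).
\]
The loss may depend on $x$, and hence on $b(x)$. Ordinary classification is the case $\ell(a,x,y)=\ind{a\ne y}$.

\subsection{Labeled versus Unlabeled Data}
\label{sec:access}

We count labels and treat $P_X$ as known. A \emph{label query} names a box $A$ of positive mass and receives a draw of $(X,Y)$ conditional on $X\in A$.

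Knowledge of $P_X$ can be replaced by a pool of $n$ independent unlabeled points whose labels are available on request. One then runs our algorithms on the empirical distribution of the pool, where a label query reveals the label of a random pool point in $A$. By a standard bound, recalled in Appendix~\ref{app:setting}, a pool of size $n=\tilde O(s^{1+\eta}/\epsilon^2)$ changes all quantities below by at most $\epsilon$ with high probability.

Choosing the queries does not make learning cheap. If $P_X$ is uniform on $s$ points of a line with independent fair labels, then a tree with $s$ leaves is perfect, but every classifier built from $s/2$ labels has expected error at least $1/4$.

\section{Searching over Quantile Trees}
\label{sec:algorithms}

\subsection{Quantile Trees}

Fix integers $q\ge2$ and $m\ge1$, and set $H=m+w$. For a box $A$ of positive mass and a feature $i$, let
\[
 z_j=\min\{z \mid P(X_i\le z\mid X\in A)\ge j/q\},\qquad j=1,\dots,q-1.
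\]
These points and the open intervals that they leave partition $\reals$ into at most $2q-1$ pieces. The \emph{quantile split} of $A$ along $i$ intersects the side $A_i$ with each piece and keeps the non-empty results. A child that comes from an open interval has mass at most $P_X(A)/q$. The children that come from points take care of ties.

A \emph{node} $v$ is a sequence of quantile splits and choices of children, starting from $\reals^d$. We write $A_v$ for its box. Feature $i$ is \emph{admissible} at $v$ if
\begin{enumerate}
\item $P_X(A_v)>q^{-m}$;
\item the $i$th side of $A_v$ is not a single point; and
\item at most $w$ distinct features occur among $i$ and the splits that lead to $v$.
\end{enumerate}
A \emph{quantile tree} splits each internal node along an admissible feature and assigns an action to each leaf. It can be written as a binary tree with the same leaves and width at most $w$. Its thresholds are determined by $P_X$ and the chosen features. Lemma~\ref{lem:quantile} will show that its depth is at most $H$.

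The \emph{options} at a node $v$ of positive mass are the actions and the admissible features. Let $v_i(x)$ be the child containing $x$ when $v$ is split along $i$. The costs of the options are
\begin{equation}\label{eq:bellman}
 W(v,a)=\E[\ell(a,X,Y)\mid X\in A_v],\qquad W(v,i)=\E[V(v_i(X))\mid X\in A_v],
\end{equation}
where $V(v)=\min_o W(v,o)$. Then $V(\mathrm{root})$ is the smallest loss of any quantile tree.

\subsection{Estimating the Optimum}

A split may have very many children, but \eqref{eq:bellman} only needs their average value. Given sample sizes $n_0$ and $n_1$, the procedure $\probe(v)$ estimates it as follows.
\begin{enumerate}
\item Make $n_0$ label queries in $A_v$. For each action $a$, let $\hat W(v,a)$ be its average loss on these points.
\item For each admissible feature $i$, draw $n_1$ unlabeled points $X^1,\dots,X^{n_1}$ from $P_X$ conditional on $A_v$. Run \probe{} independently on each $v_i(X^j)$, and let $\hat W(v,i)$ be the average of the returned values.
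\item Return $\hat V(v)=\min_o\hat W(v,o)$ and a minimizing option.
\end{enumerate}
The boxes that are queried depend neither on the labels nor on the loss. All labels can therefore be requested in one batch.

\subsection{Explaining One Input}

Attach an independent run of \probe{} to every node of positive mass, and a fixed action to every node of mass zero. Following the returned options from the root defines a random quantile tree $\hat T$. The procedure $\explain(x)$ walks down $\hat T$ to the leaf containing $x$. It carries out the run attached to a node only when that node is first visited, and stores the result. It reports the box and the action of the leaf.

\section{Bound on the Number of Labels}
\label{sec:upper}

For $\eta\in(0,1]$ and $\epsilon\in(0,\tfrac12]$, let
\begin{equation}\label{eq:Q}
 Q=d^{\,w}\Big(\frac{w\log_2(2d)}{\eta\,\epsilon}\Big)^{Cw/\eta},
\end{equation}
where $C$ is a sufficiently large universal constant. This number depends neither on $s$ nor on $P$.

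\begin{theorem}\label{thm:main}
Let $s\ge1$ and $S=s^{1+\eta}$. For every distribution $P$ and every loss with values in $[0,1]$, the following hold.
\begin{enumerate}
\item[(a)] From at most $Q\log_2|\acts|$ label queries, chosen independently of the labels and the loss, one can compute $\hat L$ such that, with probability at least $3/4$,
\[
 L^*_S-\epsilon\le\hat L\le L^*_s+\epsilon .
\]
\item[(b)] There is a random tree $\hat T\in\trees_S$ with $\E[L(\hat T)]\le L^*_s+\epsilon$ such that, for any $x$, the leaf of $\hat T$ containing $x$ and its action can be computed from at most $Q\log_2|\acts|$ label queries.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:frontier}
Let $s\ge1$, $S=s^{1+\eta}$ and $\beta\in(0,1)$. For every $P$ and every black box, at most $Q\log_2|\classes|\log_2(2/\beta)$ label queries suffice to compute $\hat\alpha$ and $\hat\gamma$ such that, with probability at least $1-\beta$,
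\begin{align}
 \alpha_s-\epsilon&\le\hat\alpha\le\alpha_S+\epsilon,\label{eq:alpha}\\
 \gamma_S(u)-\epsilon&\le\hat\gamma(u)\le\gamma_s(u)+\epsilon\qquad\text{for all }u\in[0,1].\label{eq:gamma}
\end{align}
The queries are chosen independently of the labels and the black box, and the black box is evaluated only at the labeled points.
\end{theorem}

To decide whether search is worthwhile, compare $\hat\gamma$ with the curve achieved by a converted tree. If the two are close, then no tree with $s$ leaves is much better, however it is found. If $\hat\gamma$ is much lower, then trees with $s^{1+\eta}$ leaves achieve a much lower curve.

For most sizes the slack has no effect. Take any distribution and a sequence of sizes with $s_{j+1}=s_j^{1+\eta}$. Since $L^*_s$ is monotone and lies in $[0,1]$, it drops by more than $\epsilon$ in at most $1/\epsilon$ of these steps. At every other $s_j$, the estimate is within $2\epsilon$ of $L^*_{s_j}$ itself. The theorems also allow $\eta$ to shrink with $s$. For fixed $d$ and $\epsilon$, the choice $\eta=\sqrt{\ln\ln s/\ln s}$ makes both the slack and the number of labels $s^{o(1)}$.

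Part (b) of Theorem~\ref{thm:main} applies to the objective $\Phi_\lambda/2$ for $\lambda\in[0,1]$. If the goal is fidelity to the black box, so that $Y=b(X)$, then a label query is one call to $b$. A bounded number of calls then yields either a deferral or a rule with at most $w$ features, and these answers together form a near-optimal partially interpretable tree.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:frontier}}

We use two lemmas, which are proved in Appendix~\ref{app:upper}. The first shows that quantile trees are small and can imitate any tree.

\begin{lemma}\label{lem:quantile}
Every quantile tree has depth at most $H$ and at most $2Hq^{m+1}$ leaves. For every $T\in\trees_s$ there is a quantile tree $T'$ with at most $s(4Hq)^w$ leaves such that
\[
 P\big(T'(X)\ne T(X)\big)\le s\,(4Hq)^w q^{-m}.
\]
\end{lemma}

\emph{Proof sketch.} At each node, split along the feature of the first test of $T$ that the node does not yet decide. Fix a leaf $B$ of $T$. Whenever a node that meets $B$ is split, its side along the chosen feature sticks out of $B$. At most one child meets $B$ and sticks out at each end. The other children that meet $B$ never need that feature again on the way to $B$. So each feature contributes a factor $O(Hq)$ to the number of pieces of $B$, however often it is split.

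\medskip
For $q=2$ and fixed $w$, the lemma says that splitting only at medians costs a factor $O(\log^w(s/\epsilon))$ in size, on every distribution. We use it with large $q$. The second lemma shows that the cost of sampling does not depend on $q$.

\begin{lemma}\label{lem:sampling}
Let $\kappa=\sqrt{\ln(2|\acts|)/(2n_0)}+\sqrt{\ln(2d)/(2n_1)}$. Then
\[
 \E\big|\hat V(\mathrm{root})-V(\mathrm{root})\big|\le(H+1)\kappa
 \qquad\text{and}\qquad
 \E[L(\hat T)]\le V(\mathrm{root})+2(H+1)^2\kappa .
\]
One run of \probe{} makes at most $(H+1)\,n_0\,d^w(wn_1)^H$ label queries.
\end{lemma}

\emph{Proof sketch.} Each level adds at most $\kappa$ to the bias of the estimate. Each decision of $\hat T$ loses at most twice the estimation error.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
 k=\lceil5w/\eta\rceil,\qquad m=k+2w+1,\qquad H=m+w\le10w/\eta,\qquad \tau=s^{1/k}.
\]

Suppose first that $\tau<6H/\epsilon$, so that $s<(6H/\epsilon)^k$. Then we can afford to learn. By \eqref{eq:uniform} in Appendix~\ref{app:setting}, a sample of $O(s\epsilon^{-2}\ln(ds|\acts|/\epsilon))$ labeled points makes the expected maximal deviation between empirical and true loss on $\trees_s$ at most $\epsilon/4$. This sample size is at most $Q\log_2|\acts|$. The minimal empirical loss satisfies (a) by Markov's inequality, and a minimizer satisfies (b).

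Now suppose that $\tau\ge6H/\epsilon$, and let $q=\lceil\tau\rceil$. Since $m+1\le\tau$, we have $q^{m+1}\le e\tau^{m+1}$. By Lemma~\ref{lem:quantile}, every quantile tree has at most
\[
 2eH\tau^{m+1}\le\tau^{m+2}=s\,\tau^{2w+3}\le s\,\tau^{5w}\le s^{1+\eta}
\]
leaves. Since $s\le q^k$ and $4H\le q$, the disagreement in the lemma is at most $q^{k+2w-m}=1/q\le\epsilon/2$. Hence
\[
 L^*_S\le V(\mathrm{root})\le L^*_s+\epsilon/2 .
\]
Take $n_0=\lceil128(H+1)^4\epsilon^{-2}\ln(2|\acts|)\rceil$ and $n_1=\lceil128(H+1)^4\epsilon^{-2}\ln(2d)\rceil$, so that $\kappa\le\epsilon/(8(H+1)^2)$. By Lemma~\ref{lem:sampling} and Markov's inequality, $\hat L=\hat V(\mathrm{root})$ is within $\epsilon/2$ of $V(\mathrm{root})$ with probability at least $3/4$. The lemma also gives $\E[L(\hat T)]\le V(\mathrm{root})+\epsilon/4$. Part (a) uses one run of \probe{}, and \explain{} uses at most $H+1$ runs. In both cases the number of labels is at most
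\[
 (H+1)^2\,n_0\,d^w(wn_1)^H\le Q\log_2|\acts| .\qedhere
\]
\end{proof}

Theorem~\ref{thm:frontier} follows because $\alpha_s$ is the optimum of a problem with two actions, and $\gamma_s$ is determined by the optima of $\Phi_\lambda$ for $\lambda\in[0,1]$. The full argument is in Appendix~\ref{app:frontier}.

\section{Lower Bound on the Number of Labels}
\label{sec:lower}

The next result shows that the slack in size and the factor $d^w$ in \eqref{eq:Q} are both needed. It holds even if the procedure may adaptively request the label of any individual point.

\begin{theorem}\label{thm:lower}
Let $2\le w\le d$, let $s$ be sufficiently large in terms of $d$, and let $d\ln\ln s/\ln s\le\eta\le1$. Take $S=s^{1+\eta}$, $\classes=\{0,1\}$, $b\equiv0$ and $\epsilon=1/10$. There is a distribution $P_X$ with the following property. Consider any procedure that satisfies \eqref{eq:alpha} with probability at least $2/3$ whenever $Y$ is a function of $X$. In the worst case, it requests at least
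\[
 \frac14\max\Big\{\Big(\frac d{20w}\Big)^{w},\ \Big(\frac1{10\eta}\Big)^{(w-1)/2}\Big\}
\]
labels. The same holds for \eqref{eq:gamma}, even if it is only required at $u=0$.
\end{theorem}

\emph{Proof sketch.} Let $P_X$ be uniform on about $s^{1+2\eta}$ random points. Either all points get independent labels, or the labels are constant on the cells of a hidden grid with at most $s$ cells. The features of the grid and their resolutions are random. The two cases look the same until two queried points fall in one cell. We choose the points so that no small set of them achieves this for more than a small proportion of the grids. See Appendix~\ref{app:lower}.

\medskip
For fixed $w\ge2$ and $\eta$, and $\epsilon=1/10$, Theorems~\ref{thm:frontier} and~\ref{thm:lower} show that the worst-case number of labels is $d^w$ up to powers of $\log d$. They also locate the slack at which the dependence on $s$ disappears. Fix $2\le w\le d$ and $\epsilon=1/10$, and let $S\ge s$ be any function of $s$. Increasing $S$ only weakens \eqref{eq:alpha} and \eqref{eq:gamma}, so
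\[
 \text{the number of labels stays bounded as } s\to\infty
 \quad\Longleftrightarrow\quad
 \liminf_{s\to\infty}\frac{\ln S}{\ln s}>1 .
\]
In particular, estimation without slack needs $\Omega_d\big((\ln s/\ln\ln s)^{(w-1)/2}\big)$ labels. As $u=0$ corresponds to ordinary classification, the theorem of \citet{BlumHu2018}, which needs no slack, cannot be extended unchanged to trees in the plane.

\section{Conclusion}

The performance of the best partially interpretable tree can be measured, and the explanations of a near-optimal tree can be computed, from a number of labels that does not grow with the size of the tree. No assumption on the distribution or the black box is needed. The price is an arbitrarily small polynomial slack in size, and this price is unavoidable.

\paragraph{Limitations and future work}
The constant $Q$ is large, so our bound is below the cost of learning only for very large trees. Its dependence on $\eta$ is not settled: the upper bound is exponential in $1/\eta$, up to a logarithm in the exponent, and the lower bound is polynomial. We do not know whether $s^{o(1)}$ labels suffice without any slack. Finally, like the bound of \citet{Schwartz2026}, our guarantee concerns the lower convex hull of the trade-off curve.

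\appendix

\section{Supplement to Section~\ref{sec:setting}}
\label{app:setting}

On $n$ fixed points there are at most $d(n+1)$ different tests. A tree with at most $s$ leaves is determined by the list of its at most $2s-1$ nodes in preorder. Such trees therefore assign actions to the points in at most
\begin{equation}\label{eq:count}
 M=\big(d(n+1)+|\acts|+1\big)^{2s}
\end{equation}
ways. Let $L_n$ be the empirical loss on $n$ independent draws from $P$. Symmetrization and Massart's finite class lemma give
\begin{equation}\label{eq:uniform}
 \E\sup_{T\in\trees_s}|L_n(T)-L(T)|\le2\sqrt{2\ln(2M)/n}.
\end{equation}
By McDiarmid's inequality, the supremum exceeds its mean by more than $\sqrt{\ln(1/\beta)/(2n)}$ with probability at most $\beta$. The claim about pools in Section~\ref{sec:access} is this bound for $s^{1+\eta}$ leaves. It transfers to $\alpha$ and $\gamma$ through \eqref{eq:alpha-linear} and \eqref{eq:dual} below.

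\section{Supplement to Section~\ref{sec:upper}}
\label{app:upper}

\subsection{The Proof of Lemma~\ref{lem:quantile}}

\paragraph{Depth and size}
Each step down a quantile tree either multiplies the mass by at most $1/q$ or reduces a side to a point. The second case occurs at most $w$ times on a path, because the path uses at most $w$ features and never splits a side that is a point. A node at depth $H=m+w$ therefore has mass at most $q^{-m}$, and no feature is admissible there.

The internal nodes at a given depth are disjoint and each has mass above $q^{-m}$. So there are at most $Hq^m$ internal nodes in total. Each has at most $2q-1$ children, which gives at most $2Hq^{m+1}$ leaves.

\paragraph{The construction}
We grow $T'$ from the root. At a node with box $A$, let $N$ be the deepest node of $T$ whose box contains $A$.
\begin{itemize}
\item If $N$ is a leaf, stop and use its action.
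\item Otherwise, if $P_X(A)\le q^{-m}$, stop and use any action. Call this leaf \emph{unfinished}.
\item Otherwise, make the quantile split along the feature $i$ tested at $N$.
\end{itemize}
In the last case we claim that
\begin{equation}\label{eq:stickout}
 A_i\not\subseteq B_i\qquad\text{for every leaf $B$ of $T$ that meets $A$.}
\end{equation}
Indeed, such a leaf meets the box of $N$, so it is a descendant of $N$. Hence $B_i$ lies on one side of the test at $N$. But $A_i$ has points on both sides, since $A$ is contained in neither child of $N$.

We check that $i$ is admissible. The mass condition holds by construction, and $A_i$ has at least two points. For the width condition, take any leaf $B$ of $T$ that meets $A$. It meets all ancestors of $A$ in $T'$ as well. By \eqref{eq:stickout}, every feature $j$ used on the path, including $i$, has $B_j\ne\reals$. There are at most $w$ such features. So $T'$ is a quantile tree.

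\paragraph{Counting leaves}
Fix a non-empty leaf $B$ of $T$. For a node $A$ of $T'$ that meets $B$, say that $A_j$ \emph{sticks out on the left} if it contains a point below all of $B_j$, and similarly on the right. Let $e_j(A)\in\{0,1,2\}$ be the number of ends at which $A_j$ sticks out. If $A$ has depth $H-h$, define
\[
 \psi(A)=\prod_{j=1}^d\big(1+(2q-2)\,h\,e_j(A)\big)\ge1 .
\]

Suppose $A$ is split along $i$, and let $A'$ range over its children that meet $B$. Their $i$th sides are disjoint subintervals of $A_i$ that meet $B_i$. At most one of them sticks out on the left, and only if $A_i$ does. The same holds on the right. Thus $\sum_{A'}e_i(A')\le e_i(A)$. There are at most $2q-1$ children, and $e_i(A)\ge1$ by \eqref{eq:stickout}, so
\[
 \sum_{A'}\big(1+(2q-2)(h-1)e_i(A')\big)\le1+(2q-2)+(2q-2)(h-1)e_i(A)\le1+(2q-2)\,h\,e_i(A).
\]
For $j\ne i$ we have $e_j(A')=e_j(A)$, so the other factors of $\psi$ do not increase. It follows that $\sum_{A'}\psi(A')\le\psi(A)$.

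The number of leaves of $T'$ that meet $B$ is therefore at most $\psi(\reals^d)$. At most $w$ of the numbers $e_j(\reals^d)$ are non-zero, so
\[
 \psi(\reals^d)\le\big(1+4(q-1)H\big)^w\le(4Hq)^w .
\]
Every leaf of $T'$ meets some leaf of $T$, so $T'$ has at most $s(4Hq)^w$ leaves. Finally, $T'$ agrees with $T$ outside the unfinished leaves, and each of these has mass at most $q^{-m}$. \qed

\subsection{The Proof of Lemma~\ref{lem:sampling}}

We use a standard consequence of Hoeffding's lemma. If each of $Z_1,\dots,Z_K$ is an average of $n$ independent variables in $[0,1]$, then
\begin{equation}\label{eq:max}
 \E\max_{j\le K}|Z_j-\E Z_j|\le\sqrt{\ln(2K)/(2n)} .
\end{equation}

\paragraph{The estimate}
We show by induction on $h\ge0$ that, at every node $v$ of positive mass and depth $H-h$,
\begin{equation}\label{eq:induction}
 \E\max_o\big|\hat W(v,o)-W(v,o)\big|\le(h+1)\kappa .
\end{equation}
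This implies $\E|\hat V(v)-V(v)|\le(h+1)\kappa$, and hence the first claim.

For an action $a$, the estimate $\hat W(v,a)$ is an unbiased average of $n_0$ independent variables in $[0,1]$. If $h=0$ there are no other options. If $h\ge1$ and $i$ is admissible, then $\hat W(v,i)$ is an average of $n_1$ independent variables in $[0,1]$. By the induction hypothesis for the children, its mean is within $h\kappa$ of $W(v,i)$. Applying \eqref{eq:max} once to the actions and once to the features bounds the expected largest deviation from the means by $\kappa$. This proves \eqref{eq:induction}.

\paragraph{The tree}
Let $\hat o$ be the option chosen at $v$. Since it minimizes $\hat W(v,\cdot)$, \eqref{eq:induction} gives
\[
 \E[W(v,\hat o)]-V(v)\le2(H+1)\kappa .
\]
Let $J(v)$ be the expected loss, conditional on $X\in A_v$, of the random tree obtained by following the chosen options from $v$. The runs attached to the descendants of $v$ are independent of $\hat o$. Hence
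\[
 J(v)-V(v)\le2(H+1)\kappa+\max_{v'}\big(J(v')-V(v')\big),
\]
where $v'$ ranges over the children of positive mass under all admissible splits, and the maximum is zero if there are none. Summing over at most $H+1$ levels gives the second claim.

\paragraph{The number of labels}
At most $d^ww^j$ sequences of $j$ features contain at most $w$ distinct ones. So a run makes at most $d^w(wn_1)^j$ calls at recursion depth $j$, for $0\le j\le H$. Each call makes $n_0$ label queries of its own. \qed

\subsection{The Proof of Theorem~\ref{thm:frontier}}
\label{app:frontier}

Let $G=\lceil2/\epsilon\rceil$. We apply Theorem~\ref{thm:main}(a) with accuracy $\epsilon/4$ to $G+2$ losses. We repeat the procedure $O(\ln(G/\beta))$ times and take the median for each loss. By Hoeffding's inequality and a union bound, all guarantees then hold together with probability at least $1-\beta/2$. The additional factors that depend on $\epsilon$ are absorbed by the constant $C$ in \eqref{eq:Q}.

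\paragraph{The inhomogeneity}
Labeling each leaf with $0$ or $1$ according to the sign of its term shows that
\begin{equation}\label{eq:alpha-linear}
 \alpha_s=\sup_{T\in\trees_s}\E\big[T(X)\big(\ind{b(X)\ne Y}-R(b)\big)\big],
\end{equation}
where the trees take values in $\{0,1\}$. From $O(\epsilon^{-2}\ln(2/\beta))$ separate labeled points, compute $\hat r\in[0,1]$ with $|\hat r-R(b)|\le\epsilon/2$ with probability at least $1-\beta/2$. Use the loss
\[
 \ell(a,x,y)=\tfrac12\big(1-a\,(\ind{b(x)\ne y}-\hat r)\big),\qquad a\in\{0,1\}.
\]
Then $1-2L^*_s$ is within $\epsilon/2$ of $\alpha_s$, and likewise for $S$. So $\hat\alpha=1-2\hat L$ satisfies \eqref{eq:alpha}.

\paragraph{The curve}
Let $\Phi^*_{\lambda,s}=\inf_{T\in\trees_s}\Phi_\lambda(T)$. We first show that
\begin{equation}\label{eq:dual}
 \gamma_s(u)=\max_{\lambda\in[0,1]}\big(\Phi^*_{\lambda,s}-\lambda u\big).
\end{equation}
Every point $(u',r)$ of the convex hull with $u'\le u$ satisfies $r+\lambda u\ge\Phi^*_{\lambda,s}$. So the left side of \eqref{eq:dual} is at least the right side.

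For the converse, note that $\gamma_s$ is convex and non-increasing. Replacing all deferrals by a fixed class shows that, together with any point $(u',r)$, the hull contains a point $(0,r')$ with $r'\le r+u'$. Mixing these two points shows that $\gamma_s$ is $1$-Lipschitz. It therefore has a subgradient $-\lambda\in[-1,0]$ at $u$. For every $T\in\trees_s$,
\[
 R(T_{|b})\ge\gamma_s(U(T))\ge\gamma_s(u)-\lambda\big(U(T)-u\big),
\]
which gives $\Phi^*_{\lambda,s}-\lambda u\ge\gamma_s(u)$ and proves \eqref{eq:dual}.

For $\lambda\in\Lambda=\{0,1/G,\dots,1\}$, the objective $\Phi_\lambda/2$ is the expectation of a loss with values in $[0,1]$ and actions $\classes\cup\{\bot\}$. We thus obtain estimates with
\[
 \Phi^*_{\lambda,S}-\epsilon/2\le\hat\Phi_\lambda\le\Phi^*_{\lambda,s}+\epsilon/2 .
\]
Set $\hat\gamma(u)=\max_{\lambda\in\Lambda}(\hat\Phi_\lambda-\lambda u)$. The function maximized in \eqref{eq:dual} is an infimum of affine functions of $\lambda$ with slopes in $[-1,1]$, so restricting $\lambda$ to $\Lambda$ loses at most $\epsilon/2$. Applying \eqref{eq:dual} for $s$ and for $S$ now gives \eqref{eq:gamma}. \qed

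\section{Supplement to Section~\ref{sec:lower}}
\label{app:lower}

\subsection{The Distribution of the Features}

All limits below are for $s\to\infty$ with $d$ fixed, uniformly in $\eta$. Let $k$ be the largest multiple of $2w$ with $2^k\le s$, and put
\[
 g=\lceil2\eta\log_2s\rceil+2w,\qquad N=2^{k+g}.
\]
The assumption on $\eta$ says that $s^\eta\ge(\ln s)^d$. In particular $\eta\log_2s\to\infty$. For large $s$ we therefore have
\begin{equation}\label{eq:params}
 k+g\le4k,\qquad 2g+w\le5\eta k,\qquad 2^g\ge(\ln s)^{2d},\qquad N\ge s^{1+2\eta}\ge S\ln^2s .
\end{equation}

For $x,x'\in[0,1)^d$, let $\nu_i(x,x')$ be the number of leading binary digits shared by $x_i$ and $x'_i$. For a set $F$ of at least two points and $x\in F$, let $\nu_i(x,F)=\max_{x'\in F\setminus\{x\}}\nu_i(x,x')$. We write $|\nu|$ for the sum of the entries of a vector $\nu$.

\begin{lemma}\label{lem:points}
For large $s$ there is a set $D\subset[0,1)^d$ with $N/2\le|D|\le N$ such that:
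\begin{enumerate}
\item[(i)] $|\nu(x,x')|<k+2g$ for all distinct $x,x'\in D$;
\item[(ii)] every $F\subseteq D$ with $2\le|F|\le d^w$ contains a point $x$ with $|\nu(x,F)|\le10k$;
\item[(iii)] in each coordinate, every interval of length $2^{-k/(2w)}$ contains a proportion $o(1)$ of $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $N$ independent uniform points from $[0,1)^d$. We delete every point that belongs to a pair violating (i), and show that the remaining set has the other properties with probability tending to one.

If $|\nu(x,x')|\ge k+2g$, then $\nu(x,x')$ dominates a non-negative integer vector with sum $k+2g$. For a fixed pair, this has probability at most $(k+2g+1)^{d-1}2^{-k-2g}$. A fixed point is thus deleted with probability at most $(k+2g+1)^{d-1}2^{-g}$, which tends to zero by \eqref{eq:params}. By Markov's inequality, at least half of the points remain with probability tending to one. Property (iii) then follows from the Glivenko--Cantelli theorem for the original points.

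For (ii), fix a set $F=\{x^1,\dots,x^n\}$ of $n\ge2$ of the original points, and let
\[
 Z=\sum_{j=2}^n\sum_{i=1}^d\ \max_{j'<j}\nu_i(x^j,x^{j'}).
\]
For a feature $i$ and a level $l\ge1$, group the points by their first $l$ digits in that feature. A group of size $c\ge2$ contributes $c-1$ to $Z$ and $c$ to $\sum_{x\in F}|\nu(x,F)|$. A group of size one contributes to neither. Hence $\sum_{x\in F}|\nu(x,F)|\le2Z$, and a violation of (ii) implies $Z>5kn$.

Given $x^1,\dots,x^{j-1}$, the $d$ maxima that belong to $x^j$ are independent, and each is at least $l$ with probability at most $n2^{-l}$. As $\sum_{l\ge0}2^{-l/10}\le15$, we get $\E[2^{9Z/10}]\le(15n)^{dn}$. By Markov's inequality, $Z>5kn$ has probability at most $(15n)^{dn}2^{-9kn/2}$. There are at most $N^n\le2^{4kn}$ sets of size $n$. So (ii) fails with probability at most
\[
 \sum_{n=2}^{d^w}\big((15d^w)^d\,2^{-k/2}\big)^n\to0 .\qedhere
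\]
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:lower}}

Let $P_X$ be uniform on $D$. Points outside $D$ get label $0$. Since $b\equiv0$, the black box errs exactly when $Y=1$. We compare two random labelings of $D$.

\paragraph{Independent labels}
Give each point an independent fair label. By \eqref{eq:count}, the $\{0,1\}$-valued trees in $\trees_S$ induce $\exp(O(S\ln s))$ functions on $D$, while $|D|\ge\tfrac12S\ln^2s$. By Hoeffding's inequality and a union bound, with probability tending to one all these trees satisfy $|\E[T(X)(Y-\tfrac12)]|\le0.01$. The constant tree then gives $|R(b)-\tfrac12|\le0.01$, so $\alpha_S\le0.02$ by \eqref{eq:alpha-linear}. A tree that does not defer has risk
\[
 \tfrac12-\E\big[T(X)(Y-\tfrac12)\big]+\E\big[(1-T(X))(Y-\tfrac12)\big]\ge0.48,
\]
so $\gamma_S(0)\ge0.48$.

\paragraph{Labels from a hidden grid}
Choose a uniformly random set $I$ of $w$ features. Choose $(r'_i)_{i\in I}$ uniformly among the non-negative integer vectors with sum $k/2$. Set $r_i=r'_i+k/(2w)$ for $i\in I$ and $r_i=0$ otherwise, so that $|r|=k$. Cutting each coordinate $i$ into $2^{r_i}$ equal half-open intervals gives a grid with $2^k\le s$ cells. Two points $x,x'$ share a cell exactly when $r\le\nu(x,x')$ in every coordinate.

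Give each cell an independent fair label. The grid is the partition of a tree in $\trees_s$, so $\gamma_s(0)=0$, and \eqref{eq:alpha-linear} gives $\alpha_s\ge R(b)(1-R(b))$. By (iii), every cell has mass $o(1)$. Chebyshev's inequality then shows that $\alpha_s\ge0.24$ with probability tending to one.

\paragraph{Telling them apart}
Suppose that a procedure as in the theorem requests at most $n$ labels. Comparing $\hat\alpha$ with $0.13$, or $\hat\gamma(0)$ with $0.25$, gives a test for the hidden grid. For large $s$, its acceptance probabilities under the two labelings differ by at least $0.3$.

We may assume that the procedure only queries distinct points of $D$. Answer its queries with independent fair bits, and let $F$ be the resulting set of queried points. This reproduces its behavior under independent labels, and $F$ is independent of $r$. Under the grid labeling the answers are also independent fair bits, until a query falls in a cell that was visited before. The two runs can therefore be coupled so that they agree unless two points of $F$ share a cell. It follows that some fixed set $F$ of at most $n$ points satisfies
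\begin{equation}\label{eq:collision}
 \Pr_r[\text{two points of $F$ share a cell}]\ge0.3 .
\end{equation}
We bound this probability in two ways.

\paragraph{The dependence on $d$}
If $n>d^w$, the first bound of the theorem holds. Otherwise, use (ii) to remove points from $F$ one at a time until a single point is left. Each removed point $x$ satisfies $|\nu(x,F')|\le10k$, where $F'$ is the set just before its removal. If two points share a cell, then $r\le\nu(x,F')$ for the one that is removed first. This requires $\nu_i(x,F')\ge k/(2w)$ for all $i\in I$. At most $20w$ features satisfy this inequality, so it holds on all of $I$ with probability at most $(20w/d)^w$. By \eqref{eq:collision},
\[
 n\,(20w/d)^w\ge0.3 .
\]

\paragraph{The dependence on $\eta$}
Fix distinct $x,x'\in F$, write $\nu=\nu(x,x')$, and condition on $I$. If $r\le\nu$, then $(\nu_i-r_i)_{i\in I}$ is a non-negative integer vector that determines $r$. Its sum is the fixed number $\sum_{i\in I}\nu_i-k$, which is at most $2g-1$ by (i). So $x$ and $x'$ share a cell with probability at most
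\[
 \binom{2g+w-2}{w-1}\Big/\binom{k/2+w-1}{w-1}
 =\prod_{j=1}^{w-1}\frac{2g-1+j}{k/2+j}
 \le\Big(\frac{2(2g+w)}k\Big)^{w-1}\le(10\eta)^{w-1},
\]
where the last step uses \eqref{eq:params}. A union bound over pairs in \eqref{eq:collision} gives
\[
 \tfrac12n^2(10\eta)^{w-1}\ge0.3 .
\]
Solving the two inequalities for $n$ proves the theorem. \qed

\end{document}
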